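\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Deletion Capacity of Variational Inference Forgetting\\ without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference forgetting serves a deletion request by subtracting an influence function from the variational parameter. Its guarantee assumes strong convexity and covers one request, although the update is applied repeatedly and to non-convex models. This paper determines how many of $n$ training points can be forgotten when nothing is assumed about curvature. For every smooth model of fixed dimension with a generic Gaussian prior, removing $m$ points in one batch leaves a KL divergence of at most $m^4n^{-1+\varepsilon}$ from the retrained mean-field posterior. This holds with high probability, apart from a vanishing fraction of the points. Removing points one at a time behaves differently: in a well-specified model with two parameters, the second deletion already leaves a divergence that does not vanish. Influence functions of order $p\ge2$ repair this, with divergence at most $m^4n^{1-p+\varepsilon}$ after $m$ successive deletions. Matching lower bounds show that the worst-case sequential capacities of orders one, two and three are $1$, $n^{1/4}$ and $n^{1/2}$.
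\end{abstract}

\section{Introduction}

Data protection laws allow people to withdraw their records, and a model trained on those records must then be corrected. Retraining after each request is expensive. Fu {\it et al.} \cite{bif} propose a cheaper route for variational inference. To remove a subset $S'$ of the sample $S$, they update the variational parameter by
\begin{equation}\label{eq:update}
\lambda\ \longmapsto\ \lambda+\big(\nabla^2_\lambda F(\lambda,S)\big)^{-1}\sum_{z\in S'}\nabla_\lambda h(\lambda,z),
\end{equation}
where the energy $F$ is the negative evidence lower bound (ELBO) and $h(\lambda,z)$ is the contribution of the datum $z$. They certify the removal by bounding the KL divergence between the processed and the retrained distributions. The proof assumes that every term of the energy is strongly convex.

Their experiments go beyond this guarantee in two ways. The models are a Gaussian mixture and a neural network, in which the energy of a datum is not strongly convex. The update is also applied many times, to a few points each time. Neural networks and overfitted mixtures are {\it singular} \cite{watanabe}: the best parameters need not be isolated, and the Hessian of the energy can have eigenvalues of order $1$ beside eigenvalues of order $n$. We therefore ask:
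\begin{quote}
\it How many points can variational inference forget when nothing is assumed about curvature? Does it matter whether they are removed together or one by one?
\end{quote}

In this paper, we answer both questions for the mean-field Gaussian family. We study the update (\ref{eq:update}) together with its Taylor extension of order $p$. By {\it deletion capacity} we mean the number $m$ of points that can be removed while the divergence still tends to zero. Table \ref{tab} collects the results.

\begin{itemize}
\item \textbf{Batch forgetting.} In every smooth model, one update of order $p$ leaves a divergence of at most $n^{1+\varepsilon}(m^2/n)^{p+1}$. So (\ref{eq:update}) can remove nearly $n^{1/4}$ points without convexity, identifiability, or correct specification.
\item \textbf{Failure at the second request.} In a well-specified model with two parameters, applying (\ref{eq:update}) to one point and then to another leaves a divergence bounded away from zero. Removing the same two points together leaves a vanishing divergence.
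\item \textbf{Sequential forgetting.} In every smooth model, $m$ successive updates of order $p\geq2$ leave a divergence of at most $m^4n^{1-p+\varepsilon}$. The third-order update can therefore serve nearly $\sqrt n$ separate requests, using only the current parameter and the current data.
\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case KL divergence after removing $m$ of $n$ points, and the resulting capacity. Each rate has matching upper and lower bounds, up to a factor $n^\varepsilon$.}
\label{tab}
\begin{tabular}{ccccc}
\toprule
& \multicolumn{2}{c}{One batch} & \multicolumn{2}{c}{One point at a time}\\
Order & Divergence & Capacity & Divergence & Capacity\\
\midrule
$1$ & $m^4/n$ & $n^{1/4}$ & $\Omega(1)$ at $m=2$ & $1$\\
$2$ & $m^6/n^2$ & $n^{1/3}$ & $m^4/n$ & $n^{1/4}$\\
$3$ & $m^8/n^3$ & $n^{3/8}$ & $m^4/n^2$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds concern global optimizers of the ELBO over a bounded family, in fixed dimension, when the bounds on the family are inactive. They hold with high probability for a generic prior and a typical sample size. Requests may be chosen adversarially, provided that they avoid a vanishing fraction of the points. No points are excluded for curved exponential families, which include the model in our lower bounds.

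Section \ref{sec:related} discusses earlier work and Section \ref{sec:prelim} defines the algorithms. Section \ref{sec:stab} gives the stability theorem that replaces convexity. Section \ref{sec:upper} derives the forgetting guarantees, Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:concl} concludes. The appendices contain all proofs.

\section{Related Works}\label{sec:related}

\textbf{Forgetting.}
Guo {\it et al.} \cite{guo} certify a Newton step for convex losses by randomly tilting the objective. Sekhari {\it et al.} \cite{sekhari} introduce deletion capacity, which they measure by excess risk. Neel {\it et al.} \cite{neel} handle sequences of requests for convex losses, and Shang {\it et al.} \cite{shang} study the accumulated error of sequential Newton updates. Mu and Klabjan \cite{mu} treat non-convex losses by partial retraining and added noise. In Bayesian inference, Nguyen {\it et al.} \cite{nguyen} pose forgetting as a variational problem. The update and certificate studied here are those of Fu {\it et al.} \cite{bif}. Their later analysis of sampling methods \cite{fht} also assumes local strong convexity.

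\textbf{Accuracy of influence functions.}
Giordano {\it et al.} \cite{swiss} and Wilson {\it et al.} \cite{wilson} bound the error of the influence function under curvature conditions. The update of order $p$ that we use is the higher-order infinitesimal jackknife of Giordano, Jordan and Broderick \cite{hoij}. Their rates take the inverse Hessian of the averaged objective to be bounded, whereas its norm is of order $n$ in the model of Section \ref{sec:lower}. Rubinstein and Hopkins \cite{rh} weaken the requirements to strong convexity and smoothness near the Newton step, and verify them for logistic regression. Our bounds have no curvature hypothesis to verify. Basu {\it et al.} \cite{basu} and Bae {\it et al.} \cite{bae} examine empirically why influence functions differ from retraining in neural networks.

\textbf{Stability and tame geometry.}
Caponnetto and Rakhlin \cite{cr} show that the randomness of the sample stabilizes empirical risk minimization over Donsker classes. Suggala and Netrapalli \cite{sn} use random tilts to stabilize non-convex minimizers. We use both sources of randomness, and we need control of derivatives of every order. Several of our tools are borrowed. Replacing smooth functions by Taylor polynomials on small cells is Yomdin's method \cite{yc}. Growth bounds for algebraic functions are studied by Roytwarf and Yomdin \cite{ry}. Comparing a random polynomial with its derivatives follows Kane \cite{kane}, and removing high-leverage points follows Dunagan and Vempala \cite{dv}. Fox {\it et al.} \cite{fks} combine related ideas to bound the probability that a random sum lies in a tame set.

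\section{Preliminaries}\label{sec:prelim}

\textbf{Variational inference.}
Let $\ell(\theta,z)$ be a negative log-likelihood with $\theta\in\R^d$. The variational family consists of $q_\lambda=\mathcal N(\mu,\mathrm{diag}(\sigma^2))$ with
\[
\lambda=(\mu,\sigma)\in\Lambda=[-R,R]^d\times(0,R]^d .
\]
We call $\lambda$ {\it interior} if $2\lambda\in\Lambda$. The prior has density proportional to $\exp\sum_k(\beta_k\theta_k-\kappa_k\theta_k^2/2)$ with $\kappa_k>0$, and we write $b=(\beta,\kappa)$. Put
\[
h(\lambda,z)=\E_{\xi\sim\mathcal N(0,I)}\,\ell(\mu+\sigma\odot\xi,z),\qquad
\psi(\lambda)=\Big((\mu_k)_k,\ \big(-\tfrac12(\mu_k^2+\sigma_k^2)\big)_k\Big).
\]
If the datum $z_i$ has weight $w_i$, the negative ELBO is, up to a constant,
\begin{equation}\label{eq:energy}
F(\lambda;w,b)=U_w(\lambda)-\sum_{k=1}^d\log\sigma_k-b\cdot\psi(\lambda),\qquad U_w(\lambda)=\sum_iw_i\,h(\lambda,z_i).
\end{equation}
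We write $F(\lambda,S)$ when $w$ is the indicator of $S$, and $\lambda_S$ for a global minimizer on $\Lambda$.

\textbf{Forgetting updates.}
After the first request, the parameter is no longer a critical point of the energy. The following definition allows for this.

\begin{definition}[update of order $p$]\label{def:update}
Suppose that $\nabla^2F(\lambda,S)$ is invertible. For $\tau$ near $0$, let $\hat\lambda(\tau)$ be the curve through $\hat\lambda(0)=\lambda$ defined by
\begin{equation}\label{eq:curve}
\nabla F(\hat\lambda(\tau),S)+\tau\sum_{z\in S'}\nabla h(\hat\lambda(\tau),z)=\nabla F(\lambda,S).
\end{equation}
The update of order $p$ is
$\mathcal A_p(\lambda,S,S')=\sum_{l=0}^p\frac{(-1)^l}{l!}\hat\lambda^{(l)}(0)$.
\end{definition}

The right side of (\ref{eq:curve}) disappears on differentiation. Thus $\mathcal A_p$ evaluates the usual formulas of \cite{hoij} at the current parameter, at the cost of $p$ linear solves with one Hessian. The update $\mathcal A_1$ is exactly (\ref{eq:update}), and $\mathcal A_0$ does nothing.

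\begin{definition}[batch and sequential forgetting]
Let $S'=\{z'_1,\dots,z'_m\}\subset S$. Put $\lambda^0=\lambda_S$ and
$\lambda^{j+1}=\mathcal A_p(\lambda^j,S-\{z'_1,\dots,z'_j\},\{z'_{j+1}\})$. Define
\[
\KL^{\rm bat}_p(S')=\KL\big(q_{\mathcal A_p(\lambda_S,S,S')}\,\|\,q_{\lambda_{S-S'}}\big),\qquad
\KL^{\rm seq}_p(S')=\KL\big(q_{\lambda^m}\,\|\,q_{\lambda_{S-S'}}\big).
\]
\end{definition}

An upper bound on either quantity is a certified knowledge removal guarantee in the sense of \cite{bif}. Algorithms always run in the coordinates $\lambda$. In the analysis, we also use the {\it logarithmic coordinates} $\gamma=(\mu,\log\sigma)$.

\section{Stability without Convexity}\label{sec:stab}

This section states our assumptions and shows that the learned parameter depends smoothly on the data weights and on the prior.

\subsection{Assumptions}

\begin{assumption}[smoothness]\label{a:smooth}
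The function $h(\cdot,z)$ is $C^\infty$ on $\R^{2d}$ and even in each $\sigma_k$. For every $r$, its $C^r$ norm on $[-2R,2R]^{2d}$ has finite moments of all orders under the data distribution.
\end{assumption}

This holds if the data have all moments and every $\theta$-derivative of $\ell$ grows at most polynomially in $(\theta,z)$. Examples are Gaussian location mixtures and networks with tanh, softplus, or GELU activations under squared or cross-entropy loss. It also holds for the mixture ELBO in \cite{bif} once the assignments are optimized out. ReLU networks are not covered.

\begin{assumption}[generic prior and sample size]\label{a:random}
A pool $z_1,\dots,z_N$ is drawn i.i.d.\ from the data distribution. Each member joins $S$ independently with probability $1/2$. The prior parameter $b^0$ is drawn independently and uniformly from a fixed compact box in $\R^d\times(0,\infty)^d$ with non-empty interior.
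\end{assumption}

We write $w^0\in\{0,1\}^N$ for the indicator of $S$. Thus $S$ is an i.i.d.\ sample of binomial size $n\approx N/2$. The box may be arbitrarily small, and retraining uses the same prior. Corollary \ref{cor:fixed} below treats a fixed prior and a fixed sample size.

\subsection{The Stability Theorem}

\begin{theorem}\label{thm:stab}
Suppose Assumptions \ref{a:smooth} and \ref{a:random} hold. Fix $\eta\in(0,1/10)$ and an integer $L\ge1$. With probability at least $1-CN^{-\eta/27}$, the following is true. If $\lambda_S$ is interior, there are $\omega_1,\dots,\omega_N\in[N^{-1/2},1]$ with $\sum_i\omega_i^2\le N^\eta$ such that, on the set
\[
\Omega=\Big\{(w,b):\ w_i=w_i^0\text{ whenever }\omega_i=1,\quad \sum_i\omega_i|w_i-w_i^0|+\|b-b^0\|<N^{-\eta}\Big\},
\]
\begin{enumerate}
\item $F(\cdot\,;w,b)$ has a unique minimizer on $\Lambda$. It is a critical point with invertible Hessian, and $\sigma_k^2\ge N^{-1-2\eta}$ for all $k$.
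\item The logarithmic coordinates $g(w,b)$ of this minimizer are smooth. For $1\le l+|\alpha|\le L$ and indices with $\omega_{i_1},\dots,\omega_{i_l}<1$,
\[
\big\|\partial_{w_{i_1}}\cdots\partial_{w_{i_l}}\partial_b^\alpha g\big\|\le N^{\eta(l+|\alpha|)}\,\omega_{i_1}\cdots\omega_{i_l}.
\]
\end{enumerate}
\end{theorem}

A typical $\omega_i$ is about $N^{-1/2}$. So the global minimizer neither jumps nor bifurcates while nearly $\sqrt n$ typical points are deleted, and each derivative in a weight gains a factor of about $n^{-1/2}$.

The proof is in Appendix \ref{app:stab}. On a small cell, the energy is very close to a polynomial whose coefficients are sums over the data. The minimizer of that polynomial is a semialgebraic function of the coefficients, so it is holomorphic away from a hypersurface of bounded degree. Sampling moves the coefficients about $\sqrt n$ times further than one typical datum does. It is therefore unlikely to leave them close to that hypersurface.

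\section{Forgetting Guarantees}\label{sec:upper}

This section turns stability into certified removal. The proofs are in Appendix \ref{app:upper}.

\subsection{Batch and Sequential Forgetting}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{a:smooth} and \ref{a:random} hold, and fix $p\ge0$ and $\varepsilon\in(0,1/2)$. There are $c=c(p,\varepsilon)>0$ and $C$ such that the following holds with probability at least $1-CN^{-c}$. If $\lambda_S$ is interior, there is a set $E\subset S$ with $|E|\le n^{1-c}$ such that, for every $S'\subset S-E$ of size $1\le m\le n^{1/2-\varepsilon}$, the minimizers $\lambda_S$ and $\lambda_{S-S'}$ are unique and
\begin{equation}\label{eq:bat}
\KL^{\rm bat}_p(S')\le n^{1+\varepsilon}\Big(\frac{m^2}{n}\Big)^{p+1}.
\end{equation}
If $p\ge2$, then for every ordering of $S'$,
\begin{equation}\label{eq:seq}
\KL^{\rm seq}_p(S')\le m^4\,n^{1-p+\varepsilon}.
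\end{equation}
All updates in (\ref{eq:bat}) and (\ref{eq:seq}) are well defined.
\end{theorem}

The bound (\ref{eq:bat}) follows from Taylor's theorem. Its leading factor $n$ appears because the variational variances can be as small as $1/n$.

The bound (\ref{eq:seq}) needs another idea, since the accumulated error is too large for a direct perturbation bound on the inverse Hessian. We show that every processed parameter is the {\it exact} variational posterior of the remaining data under a slightly different prior. One update changes this implied prior by about $n^{(1-p)/2}$. For $p\ge2$, it stays in the region covered by Theorem \ref{thm:stab}. For $p=1$, a single update can change it by a constant.

\subsection{Exceptional Points and Fixed Sample Sizes}

\begin{corollary}\label{cor:except}
In Theorem \ref{thm:upper}:
\begin{enumerate}
\item $E$ may be taken empty if the functions $h(\cdot,z)$ span a finite-dimensional space. This covers curved exponential families and finite data spaces.
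\item In every model, (\ref{eq:bat}) holds with probability at least $1-CN^{-c}$ for a uniformly random $S'\subset S$ of size $m\le n^{1/2-\varepsilon}$, without requiring that $S'$ avoid $E$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:fixed}
Suppose Assumption \ref{a:smooth} holds. Let $\pi_n(b)$ be the probability that the conclusion of Theorem \ref{thm:upper} fails for the fixed prior $b$ and an i.i.d.\ sample of fixed size $n$. For Lebesgue-almost every $b$, we have $M^{-1}\sum_{n\le M}\pi_n(b)\to0$. Hence $\pi_n(b)\to0$ along a set of sample sizes of density one.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}

One model attains every rate in Table \ref{tab}. Let $d=2$, $R=4$, and
\begin{equation}\label{eq:model}
z\mid\theta\sim\mathcal N\big((\theta_2-e^{\theta_1})\,v(\theta_1),\ I_2\big),\qquad v(x)=(\cos x,\sin x).
\end{equation}
The data are drawn from $\mathcal N(0,I_2)$. The model is well specified, with true parameters along the curve $\theta_2=e^{\theta_1}$, and it satisfies Assumption \ref{a:smooth}. Let $b_*$ be the parameter of the prior $\mathcal N((1,1),I_2)$.

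\begin{theorem}\label{thm:lower}
For every $p\ge0$ there are $\alpha,c>0$ with the following property. Let $n$ be large and $\|b-b_*\|\le\alpha$. With probability at least $c$ over an i.i.d.\ sample of size $n$, the parameter $\lambda_S$ is interior, at least $cn$ points lie within distance $\alpha$ of $(1,1)$, and every set $S'$ of $m\le\alpha\sqrt n$ such points satisfies:
\begin{enumerate}
\item $\KL^{\rm bat}_p(S')\ge c\,n(m^2/n)^{p+1}$;
\item $\KL^{\rm seq}_p(S')\ge c$, if $p=1$ and $m=2$;
\item $\KL^{\rm seq}_p(S')\ge c\,m^4n^{1-p}$, if $p\in\{2,3\}$ and $m\ge2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The second claim has a geometric explanation. The energy has a bent valley, with curvature of order $n$ across it and of order $1$ along it. One datum moves the mean by $n^{-1/2}$ along the valley, so a tangent step ends at distance $1/n$ from the valley floor. This is negligible beside the standard deviation $n^{-1/2}$, and the first removal succeeds. However, it changes the curvature along the valley by $n\cdot(1/n)$. The next influence function is then wrong by a constant factor.

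\begin{remark}
The bad points form a constant fraction of the sample, so no exceptional set $E$ avoids these bounds. The case $p=0$ shows that some update is needed: ignoring even one request leaves a constant divergence.
\end{remark}

\section{Conclusion}\label{sec:concl}

Variational inference forgetting does not need convexity to remove one batch of nearly $n^{1/4}$ points. Without a curvature assumption, however, it cannot safely be applied twice. Updates of order two and three can be applied nearly $n^{1/4}$ and $n^{1/2}$ times, and these exponents are sharp. The results identify rates in $n$ and $m$. The constants come from quantifier elimination, and we do not claim that they are useful for large networks. The dependence on the dimension, and the truncated Hessian inverses used in practice, remain to be analyzed.

\begin{thebibliography}{99}\small
\bibitem{bae} J. Bae, N. Ng, A. Lo, M. Ghassemi, and R. Grosse. If influence functions are the answer, then what is the question? NeurIPS, 2022.
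\bibitem{bpr} S. Basu, R. Pollack, and M.-F. Roy. {\it Algorithms in Real Algebraic Geometry}. Springer, 2006.
\bibitem{basu} S. Basu, P. Pope, and S. Feizi. Influence functions in deep learning are fragile. ICLR, 2021.
\bibitem{cr} A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. JMLR, 2006.
\bibitem{dv} J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.
\bibitem{fks} J. Fox, M. Kwan, and H. Spink. Geometric and o-minimal Littlewood--Offord problems. arXiv:2106.04894.
\bibitem{fht} S. Fu, F. He, and D. Tao. Knowledge removal in sampling-based Bayesian inference. ICLR, 2022.
\bibitem{bif} S. Fu, F. He, Y. Xu, and D. Tao. Bayesian inference forgetting. arXiv:2101.06417.
\bibitem{hoij} R. Giordano, M. I. Jordan, and T. Broderick. A higher-order Swiss army infinitesimal jackknife. arXiv:1907.12116.
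\bibitem{swiss} R. Giordano, W. Stephenson, R. Liu, M. I. Jordan, and T. Broderick. A Swiss army infinitesimal jackknife. AISTATS, 2019.
\bibitem{guo} C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten. Certified data removal from machine learning models. ICML, 2020.
\bibitem{kane} D. M. Kane. The correct exponent for the Gotsman--Linial conjecture. Computational Complexity, 2014.
\bibitem{mu} S. Mu and D. Klabjan. Rewind-to-delete: Certified machine unlearning for nonconvex functions. arXiv:2409.09778.
\bibitem{neel} S. Neel, A. Roth, and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.
\bibitem{nguyen} Q. P. Nguyen, B. K. H. Low, and P. Jaillet. Variational Bayesian unlearning. NeurIPS, 2020.
\bibitem{ry} N. Roytwarf and Y. Yomdin. Bernstein classes. Ann. Inst. Fourier, 1997.
\bibitem{rh} I. Rubinstein and S. B. Hopkins. On the accuracy of Newton step and influence function data attributions. ICML, 2026. arXiv:2512.12572.
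\bibitem{sekhari} A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.
\bibitem{shang} C. Shang, H. Zou, B. Zhu, and A. Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445.
\bibitem{sn} A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. ALT, 2020.
\bibitem{watanabe} S. Watanabe. {\it Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{wilson} A. Wilson, M. Kasy, and L. Mackey. Approximate cross-validation: Guarantees for model assessment and selection. AISTATS, 2020.
\bibitem{yc} Y. Yomdin and G. Comte. {\it Tame Geometry with Application in Smooth Analysis}. Springer, 2004.
\end{thebibliography}

\appendix

\section{Proofs in Section \ref{sec:stab}}\label{app:stab}

Throughout the appendices, $N$ is large and $C$ denotes constants that do not depend on $N$ or on the realized data.

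A semialgebraic set has {\it complexity} at most $k$ if it is a Boolean combination of at most $k$ sign conditions on polynomials of degree at most $k$. The complexity of a function is that of its graph. We use two standard facts \cite{bpr}.
\begin{itemize}
\item A set defined by a first-order formula with boundedly many variables and polynomials, all of bounded degree, has bounded complexity. The bound does not depend on the coefficients.
\item A semialgebraic function on $\R^D$ is continuous on a dense open set.
\end{itemize}
For a non-zero real polynomial $P$, let $d_P(x)$ be the distance from $x\in\R^D$ to the {\it complex} zero set of $P$.

\begin{lemma}\label{lem:tube}
Let $P\neq0$ have degree at most $k$. Let $X\in\R^D$ have independent coordinates with densities bounded by $M$. Then $\Pr(d_P(X)\le\rho)\le C(D,k,M)\rho$ for all $\rho>0$.
\end{lemma}
\begin{proof}
A non-zero univariate polynomial $Q$ of degree at most $k$ can satisfy $|Q'|>t|Q|$ only within distance $k/t$ of a root. These real points have total length at most $2k^2/t$. Apply this along coordinate lines to each non-zero derivative of $P$. With probability at least $1-C/t$, we get $P(X)\ne0$ and $|\partial_i\partial^\alpha P(X)|\le t|\partial^\alpha P(X)|$ for all $i$ and $\alpha$. Hence $|\partial^\alpha P(X)|\le t^{|\alpha|}|P(X)|$, and Taylor's formula gives
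\[
|P(X+u)-P(X)|\le(e^{t\|u\|_1}-1)\,|P(X)|,\qquad u\in\mathbb C^D .
\]
For $t=1/(2D\rho)$ and $\|u\|\le\rho$, the right side is less than $|P(X)|$.
\end{proof}

\begin{lemma}\label{lem:harnack}
Let $f:\R^D\to\R$ have complexity at most $k$. There are $C=C(D,k)$ and a non-zero real polynomial $P$ of degree at most $C$ with the following property. If $d_P(x)>2\rho$, then $f$ extends holomorphically to the complex ball of radius $\rho$ around $x$. On this ball $|f|\le C|f(x)|$, and $f$ either vanishes identically or has no zero.
\end{lemma}
\begin{proof}
A semialgebraic set with empty interior lies in the zero set of the product of the non-zero polynomials describing it. This applies to the graph of $f$ and to its set of discontinuities. They therefore lie in the zero sets of non-zero polynomials $H(x,y)=\sum_{j\le l}a_j(x)y^j$ and $P_0(x)$ of bounded degree. We may take $H$ square-free with $a_l\neq0$, and necessarily $l\geq1$. Its discriminant in $y$ is then a non-zero polynomial. Let $P$ be the product of this discriminant, $P_0$, and all non-zero $a_j$.

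On the complex ball of radius $2\rho$ around $x$, the roots of $H$ form $l$ holomorphic functions that never meet. On the real part of the ball, $f$ is continuous and so equals one of them. This gives the extension.

Let $x'$ be complex with $\|x'-x\|\le\rho$. Factoring a non-zero $a_j$ along the complex line through $x$ and $x'$ gives $C^{-1}\le|a_j(x')/a_j(x)|\le C$. If $f(x')\ne0$, the two largest terms of $\sum_ja_j(x')f(x')^j=0$ have moduli within a factor $l$ of each other. Thus $\log|f(x')|$ is within $C$ of one of the numbers
\[
\frac{1}{i-j}\log\Big|\frac{a_j(x)}{a_i(x)}\Big|,\qquad i\ne j,\quad a_i,a_j\neq0 .
\]
So $|f|$ takes its values in the union of $\{0\}$ and boundedly many intervals $[t/C,Ct]$ with $t>0$. The ball is connected, and both claims follow.
\end{proof}

\begin{lemma}\label{lem:white}
Fix $A\ge1$. Let $x_1,\dots,x_N\in\R^D$ have norms at most $N$, and let $\vartheta\in(0,1)$. There is a set $G$ that omits at most $C\vartheta^{-1}\log N$ indices such that
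\[
V=N^{-2A}I+\sum_{i\in G}x_ix_i^T,\qquad y_i=V^{-1/2}x_i
\]
satisfy $\|y_i\|^2\le\vartheta$ for $i\in G$ and $\sum_{i\in G}\|y_i\|^2\le D$. Moreover, let $\zeta\sim\mathcal N(0,I_D)$ be independent of $(w^0,b^0)$, and put
\[
X(w)=\sum_{i\in G}(2w_i-1)y_i+N^{-A}V^{-1/2}\zeta .
\]
For every non-zero real polynomial $P$ of bounded degree in $D+2d$ variables,
\[
\Pr\big(d_P(X(w^0),b^0)\le2\rho\big)\le C\big(\rho+\rho^{-3}\sqrt\vartheta\big).
\]
\end{lemma}
\begin{proof}
Start with all indices, and repeatedly remove one with $x_i^TV^{-1}x_i>\vartheta$. Each removal multiplies $\det V$ by less than $1-\vartheta$, while $N^{-2AD}\le\det V\le(2N^3)^D$. This bounds the number of removals. Also $\sum_G\|y_i\|^2\le\mathrm{tr}(V^{-1}V)=D$.

Mollify the indicator of $\{d_P\le3\rho\}$ at scale $\rho$. The resulting function $\phi$ lies between the indicators of $\{d_P\le2\rho\}$ and $\{d_P\le4\rho\}$, and its third derivatives are at most $C\rho^{-3}$. Replace the signs $2w_i^0-1$ by independent standard Gaussians, one at a time. The first two moments agree, so the total change in $\E\phi(X,b^0)$ is at most $C\rho^{-3}\sum_G\|y_i\|^3\le C\rho^{-3}\sqrt\vartheta$. After the replacements, $X$ is a standard Gaussian vector independent of $b^0$, and Lemma \ref{lem:tube} applies.
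\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
Put
\[
\chi=N^{\eta/27},\qquad s=\chi^{-1/(3d)},\qquad\rho=\chi^{-3},\qquad\vartheta=\chi^{-24}.
\]
Let $A$ be a large constant depending on $L$. Fix an integer $r$, independent of $N$, with $s^{r-L-2}\le N^{-A-2}$. By Assumption \ref{a:smooth}, with probability at least $1-C/N$,
\begin{equation}\label{eq:norms}
\|h(\cdot,z_i)\|_{C^r}\le N^\eta\quad\text{for all }i.
\end{equation}
Condition on such a pool. Below, we always have $\|w\|_1\le2N$ and $b$ bounded.

\textbf{Step 1: polynomial models.}
Since $h$ is even in $\sigma_k$, we have $|\partial_{\sigma_k}U_w|\le2N^{1+\eta}\sigma_k$. Hence
$\partial_{\sigma_k}F=\partial_{\sigma_k}U_w+\kappa_k\sigma_k-1/\sigma_k$
is negative when $\sigma_k^2<N^{-1-2\eta}$. So minimizers exist and obey the stated bound on $\sigma_k$. We may therefore work in logarithmic coordinates on
\[
\Gamma=[-R,R]^d\times[-\log N,\log R]^d .
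\]
In these coordinates (\ref{eq:norms}) holds up to a constant, and the entropy term is linear.

Choose a maximal $s$-separated set of centers $o_I\in\Gamma$ in the sup norm, and define the cells $I=\{\gamma\in\Gamma:\|\gamma-o_I\|_\infty\le3s\}$. There are at most $Cs^{-2d}\log^dN\le\chi$ cells. On the cell $I$, replace each $h(\cdot,z_i)$ and $\psi$ in (\ref{eq:energy}) by its Taylor polynomial of degree $r-1$ at $o_I$. Let $x_{i,I}$ be the vector of Taylor coefficients of $h(\cdot,z_i)$. Finally, add the polynomial with coefficient vector $\frac12N^{-A}\zeta_I$, where the $\zeta_I$ are independent standard Gaussians used only in this proof. Call the result $Q_I(\gamma;w,b)$.

With probability at least $1-C/N$, all $\|\zeta_I\|\le\log N$. Then
\begin{equation}\label{eq:approx}
\|F-Q_I\|_{C^{L+2}(I)}\le\epsilon_0:=N^{1-A}.
\end{equation}
The same bound holds for the Taylor errors of each $h(\cdot,z_i)$ and of $\psi$. Let $v_I(w,b)=\min_IQ_I$, and let $c_I(w,b)$ be the lexicographically smallest minimizer.

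\textbf{Step 2: a good event.}
For each ordered pair of distinct cells, apply Lemma \ref{lem:white} with $x_i=(x_{i,I},x_{i,J})$ and $\zeta=(\zeta_I,\zeta_J)$. Condition on the weights outside $G$. Since
\[
\sum_{i\in G}w_ix_i+\tfrac12N^{-A}\zeta=\tfrac12\sum_{i\in G}x_i+\tfrac12V^{1/2}X(w),
\]
the coefficients of $Q_I$ and $Q_J$ are fixed affine functions of $(X(w),b)$. So $v_J-v_I$ and the coordinates of $c_I-o_I$ are semialgebraic functions of $(X,b)$ of bounded complexity. By Lemmas \ref{lem:harnack} and \ref{lem:white}, the conclusion of Lemma \ref{lem:harnack} holds at $(X(w^0),b^0)$ for all these functions and all pairs, except with probability
\[
C\chi^2\big(\rho+\rho^{-3}\sqrt\vartheta\big)\le C/\chi .
\]
We work on this event from now on.

Put $\omega_i=1$ if some pair omits $i$. Otherwise, let $\omega_i<1$ be the maximum of $N^{-1/2}$ and of $\|y_i\|$ over all pairs. Then
\[
\sum_i\omega_i^2\le1+C\chi^2+C\chi^{26}\log N\le N^\eta .
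\]
Define $\Omega^+$ as $\Omega$, with $2N^{-\eta}$ in place of $N^{-\eta}$. On $\Omega^+$ we have $\|w\|_1\le2N$. For each pair, $(X(w),b)$ stays within $4N^{-\eta}=o(\rho)$ of $(X(w^0),b^0)$.

\textbf{Step 3: a smooth approximate minimizer.}
Let $\gamma^0$ correspond to the interior minimizer $\lambda_S$, and choose $I$ with $\|\gamma^0-o_I\|_\infty\le s$. This cell is a full cube in the interior of $\Gamma$. By (\ref{eq:approx}), $v_J-v_I\ge-2\epsilon_0$ at $(w^0,b^0)$ for every $J$. By Lemma \ref{lem:harnack}, a positive difference stays positive, and a non-positive one grows by at most a constant factor. So $v_J-v_I\ge-C\epsilon_0$ on $\Omega^+$. Writing $c=c_I$, we obtain
\begin{equation}\label{eq:near}
F(c(w,b);w,b)\le\min_\Gamma F(\cdot\,;w,b)+C\epsilon_0\qquad\text{on }\Omega^+ .
\end{equation}
The holomorphic extension of $c-o_I$ is bounded by $Cs$. By Cauchy's estimates, its derivatives of order $l\le L$ in $(X,b)$ are at most $Cs\rho^{-l}$ on the ball of radius $\rho/2$. In particular, $c$ varies by $o(s)$ over $\Omega^+$.

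\textbf{Step 4: every true minimizer is close to $c$.}
Let $(w,b)\in\Omega$ and let $\gamma$ minimize $F(\cdot\,;w,b)$. Take $u$ of length $N^{-A/2}$ in the direction of $\psi(\gamma)-\psi(c(w,b))$, and put $c'=c(w,b+u)$. Add the inequality $F(\gamma;w,b)\le F(c';w,b)$ to (\ref{eq:near}) at $(w,b+u)$. This gives
\[
u\cdot\big(\psi(\gamma)-\psi(c')\big)\le C\epsilon_0 .
\]
Since $\|\psi(c')-\psi(c(w,b))\|\le N\|u\|$, we get $\|\psi(\gamma)-\psi(c(w,b))\|\le CN^{1-A/2}$. On $\Gamma$ we have $\sigma_k\ge1/N$, so the inverse of $\psi$ is $CN^2$-Lipschitz. Therefore
\begin{equation}\label{eq:close}
\|\gamma-c(w,b)\|\le CN^{3-A/2}.
\end{equation}
Applying this first to $\gamma^0$, and using Step 3, shows that $c(w,b)$ and $\gamma$ lie within $2s$ of $o_I$ in the sup norm. They are thus critical points of $Q_I$ and $F$, respectively.

\textbf{Step 5: uniqueness and derivatives.}
Differentiating $\nabla Q_I(c;w,b)=0$ in $b$ gives $\nabla^2Q_I(c)\,\partial_bc=(\partial_\gamma\tilde\psi(c))^T$, where $\tilde\psi$ is the Taylor polynomial of $\psi$. The matrix on the right has an inverse of norm at most $CN^2$, and $\|\partial_bc\|\le C/\rho$. Hence $\|\nabla^2Q_I(c)^{-1}\|\le N^3$.

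The derivatives of $F$ up to order $L+2$ are at most $N^2$. On the ball of radius $N^{-6}$ around $c$, the Hessian of $F$ is therefore within $CN^{-4}$ of $\nabla^2Q_I(c)$. So $\nabla F$ is injective on that ball, and $\|(\nabla^2F)^{-1}\|\le2N^3$ there. By (\ref{eq:close}), the minimizer $g(w,b)$ is unique. Uniqueness and compactness make it continuous, and the implicit function theorem makes it smooth. This proves the first claim.

Implicit differentiation expresses each derivative of $g$ of order at most $L$ as a fixed polynomial in the inverse Hessian and in derivatives of $F$, $h(\cdot,z_i)$ and $\psi$ of order at most $L+1$, all evaluated at $g$. The same polynomial gives the corresponding derivative of $c$ from the polynomial models evaluated at $c$. The arguments are bounded by $CN^3$. By (\ref{eq:approx}) and (\ref{eq:close}), corresponding arguments differ by at most $CN^{11-A/2}$. For $A$ large in terms of $L$, the derivatives of $g$ and $c$ thus differ by at most $N^{-L}$. Since $\partial_{w_i}X=2y_i$, Step 3 gives
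\[
\big\|\partial_{w_{i_1}}\cdots\partial_{w_{i_l}}\partial_b^\alpha g\big\|\le C\rho^{-l-|\alpha|}\omega_{i_1}\cdots\omega_{i_l}+N^{-L}.
\]
The second claim follows because $\rho^{-1}=N^{\eta/9}$ and $\omega_i\ge N^{-1/2}$.
\end{proof}

\section{Proofs in Section \ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Theorem \ref{thm:stab} with $L=p+2$ and with $\eta$ small in terms of $p$ and $\varepsilon$. We may also assume (\ref{eq:norms}) and $N/3\le n\le N$. Write $x\prec y$ if $x\le N^{K\eta}y$ for large $N$, with $K$ depending only on $p$.

Put $\delta=N^{\eta-1/2}$, and let $E$ consist of the sample points with $\omega_i>\delta$. Then $|E|\le N^\eta/\delta^2=N^{1-\eta}$, so we can take $c=\eta/27$. Every admissible request satisfies
\begin{equation}\label{eq:cost}
\sum_{z_i\in S'}\omega_i\le m\delta\le N^{\eta-\varepsilon}<\tfrac12N^{-\eta}.
\end{equation}

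We use two elementary facts. First, with $\Delta_k=\log(\sigma_k/\sigma'_k)$,
\begin{equation}\label{eq:kl}
\KL(q_\lambda\|q_{\lambda'})=\sum_k\Big(\frac{(\mu_k-\mu'_k)^2}{2\sigma_k'^2}+\frac{e^{2\Delta_k}-1-2\Delta_k}{2}\Big).
\end{equation}
This is $\prec N\|\gamma-\gamma'\|^2$ if $\lambda'$ is a minimizer in Theorem \ref{thm:stab} and $\|\gamma-\gamma'\|\le1$.

Second, suppose that a curve on $[-1,0]$ satisfies $\|\gamma^{(l)}\|\le\Delta^l$ for $1\le l\le p+1$, with $\Delta=o(1)$. Then $|\mu_k^{(p+1)}|$ and $|\sigma_k^{(p+1)}|/\sigma_k$ are at most $C\Delta^{p+1}$, and each $\sigma_k$ varies by at most a factor $2$. Evaluate at $\tau=-1$ the degree-$p$ Taylor polynomial of $\lambda(\tau)$ at $0$. The result has positive $\sigma$, and its logarithmic coordinates $\gamma^{\rm out}$ satisfy
\begin{equation}\label{eq:taylor}
\|\gamma^{\rm out}-\gamma(-1)\|\le C\Delta^{p+1}.
\end{equation}

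\textbf{The batch bound.}
The curve of Definition \ref{def:update} is $\gamma(\tau)=g(w^0+\tau1_{S'},b^0)$. By (\ref{eq:cost}), it is defined on $[-1,0]$ and ends at the retrained parameter. Theorem \ref{thm:stab} gives $\|\gamma^{(l)}\|\le(N^\eta m\delta)^l$. By (\ref{eq:kl}) and (\ref{eq:taylor}), $\KL^{\rm bat}_p\prec N(m^2/N)^{p+1}$. This proves (\ref{eq:bat}).

\textbf{The implied prior.}
Let $J(\lambda)=(\partial_\lambda\psi)^T$. For $u=(u^\beta,u^\kappa)$, it acts in each coordinate by
\[
J(\lambda)u=(u^\beta_k-\mu_ku^\kappa_k,\ -\sigma_ku^\kappa_k)_k .
\]
It is invertible, so there is a unique $b=B(\gamma,w)$ for which $\lambda$ is a critical point of $F(\cdot\,;w,b)$. Its components are
\[
\kappa_k=\sigma_k^{-2}-\sigma_k^{-1}\partial_{\sigma_k}U_w,\qquad\beta_k=\partial_{\mu_k}U_w+\mu_k\kappa_k .
\]
By evenness, $\sigma_k^{-1}\partial_{\sigma_k}U_w$ is the average of $\partial_{\sigma_k}^2U_w$ over $[0,\sigma_k]$. Hence $\|\partial_\gamma B\|\prec N$ at all points within $o(1)$ of a minimizer in Theorem \ref{thm:stab}. We also have
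\begin{equation}\label{eq:implied}
\nabla_\lambda F(\lambda;w,b^0)=J(\lambda)\big(B(\gamma,w)-b^0\big),\qquad B(g(w,b),w)=b\ \text{ on }\Omega .
\end{equation}
In particular, $\partial_\gamma B\,\partial_bg=I$.

\textbf{One sequential step.}
Let $p\ge2$. Let $w^j$ and $\gamma^j$ be the weights and the processed parameter after $j$ deletions. We prove by induction that
\begin{equation}\label{eq:ind}
\gamma^j=g(w^j,b^0+u_j)\quad\text{for some }u_j\text{ with }\|u_j\|\le N^{-\varepsilon/2}.
\end{equation}
This holds with $u_0=0$. Assume it for $j$, and put $w(\tau)=w^j+\tau(w^j-w^{j+1})$.

Let $M(\gamma)=J(\lambda)^{-1}J(\lambda^j)$, that is,
\[
(Mu)^\kappa_k=u^\kappa_k\sigma^j_k/\sigma_k,\qquad(Mu)^\beta_k=u^\beta_k-\mu_k^ju^\kappa_k+\mu_k(Mu)^\kappa_k .
\]
Then $M(\gamma^j)=I$. On the unit ball around $\gamma^j$, the matrix $M$ and its derivatives are bounded by constants. For $\tau\in[-1,0]$, consider on this ball the map
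\[
T_\tau(\gamma)=g\big(w(\tau),\,b^0+M(\gamma)u_j\big).
\]
The argument of $g$ lies in $\Omega$. Also $\|\partial_\gamma T_\tau\|\prec\|u_j\|$ and $\|T_\tau(\gamma^j)-\gamma^j\|\prec N^{-1/2}$, so both quantities are at most $1/2$. Thus $T_\tau$ is a contraction of the ball. Its fixed point $\gamma(\tau)$ satisfies $\gamma(0)=\gamma^j$. In the variables $(\tau/\sqrt N,\gamma)$, all derivatives of $T$ of orders $1,\dots,p+1$ are $\prec1$. Implicit differentiation gives
\[
\|\gamma^{(l)}(\tau)\|\prec N^{-l/2},\qquad1\le l\le p+1 .
\]

This is the curve used by the algorithm. Indeed, by (\ref{eq:implied}), equation (\ref{eq:curve}) reads
\[
J(\lambda)\big[B(\gamma,w(\tau))-b^0-M(\gamma)u_j\big]=0,
\]
and $\gamma(\tau)$ solves it. At $(\gamma^j,0)$, the $\gamma$-Jacobian of the left side is $J\,\partial_\gamma B\,(I-\partial_\gamma T_0)$. This matrix is invertible, so the Hessian in Definition \ref{def:update} is invertible too. By (\ref{eq:taylor}),
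\begin{equation}\label{eq:local}
\|\gamma^{j+1}-\gamma(-1)\|\prec N^{-(p+1)/2}.
\end{equation}

Put $\tilde u=M(\gamma(-1))u_j$, so that $\gamma(-1)=g(w^{j+1},b^0+\tilde u)$. Define $u_{j+1}=B(\gamma^{j+1},w^{j+1})-b^0$. Then
\begin{equation}\label{eq:rec}
\|\tilde u-u_j\|\prec N^{-1/2}\|u_j\|,\qquad\|u_{j+1}-\tilde u\|\prec N\cdot N^{-(p+1)/2}.
\end{equation}
The same estimate shows that $(w^{j+1},B(\gamma,w^{j+1}))\in\Omega$ for every $\gamma$ on the segment from $\gamma(-1)$ to $\gamma^{j+1}$. Consider the points of this segment at which $g(w^{j+1},B(\gamma,w^{j+1}))=\gamma$. They form a closed set containing $\gamma(-1)$. By (\ref{eq:implied}), they are exactly the points in the image of $g(w^{j+1},\cdot)$, which is open because $\partial_bg$ is invertible. They therefore fill the segment, and $\gamma^{j+1}=g(w^{j+1},b^0+u_{j+1})$.

The constants in (\ref{eq:rec}) do not depend on $j$, and $m\le N^{1/2-\varepsilon}$. The discrete Gr\"onwall inequality gives
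\begin{equation}\label{eq:u}
\|u_{j+1}\|\prec(j+1)N^{(1-p)/2}\le N^{-\varepsilon},
\end{equation}
where the last step uses $p\ge2$. For small $\eta$, this closes the induction (\ref{eq:ind}).

\textbf{The accumulated error.}
Let $e_j=\gamma^j-g(w^j,b^0)$. The increment $e_{j+1}-e_j$ is the sum of
\begin{gather*}
\gamma^{j+1}-\gamma(-1),\qquad g(w^{j+1},b^0+\tilde u)-g(w^{j+1},b^0+u_j),\\
\text{and}\qquad g(w^{j+1},b^0+u_j)-g(w^j,b^0+u_j)-g(w^{j+1},b^0)+g(w^j,b^0).
\end{gather*}
The first term is bounded by (\ref{eq:local}). The second is $\prec N^{-1/2}\|u_j\|$ by (\ref{eq:rec}). The third has the same bound, by the estimate for $\partial_{w_i}\partial_bg$. Summing and using (\ref{eq:u}) gives $\|e_m\|\prec m^2N^{-p/2}$. By (\ref{eq:kl}), $\KL^{\rm seq}_p\prec m^4N^{1-p}$. This proves (\ref{eq:seq}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:except}]
For the first claim, write $h(\cdot,z)=\sum_a\varphi_a(z)h_a$ almost surely on $[-2R,2R]^{2d}$, with the basis chosen so that $\E\varphi\varphi^T=I$. The vector $\varphi$ has all moments. With probability at least $1-C/N$, we have $\sum_i\varphi(z_i)\varphi(z_i)^T\succeq(N/2)I$ and $\max_i\|\varphi(z_i)\|^2\le N^\eta$. For each pair of cells, $x_i$ is a fixed linear image of $\varphi(z_i)$. Before any removal in Lemma \ref{lem:white}, it follows that
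\[
x_i^TV^{-1}x_i=\sup_{v\neq0}\frac{(v\cdot x_i)^2}{v^TVv}\le2N^{\eta-1}\le\min(\vartheta,\delta^2).
\]
So no index is omitted, every $\omega_i$ is at most $\delta$, and $E$ is empty.

For the second claim, the proof of (\ref{eq:bat}) uses only (\ref{eq:cost}). For a uniformly random request, the Cauchy--Schwarz inequality gives $\E\sum_{z_i\in S'}\omega_i\le m\sqrt{N^\eta/n}$. By Markov's inequality, (\ref{eq:cost}) fails with probability at most $2N^{-\eta/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
Fix a box of priors. Theorem \ref{thm:upper} says that $\sum_n\binom Nn2^{-N}\E\pi_n(b^0)\le CN^{-c}$. For $n\le M$,
\[
\sum_{N\le3M}\binom Nn2^{-N}=2\Pr\big(\mathrm{Bin}(3M+1,\tfrac12)\ge n+1\big)\ge1 .
\]
Summing over $N\le3M$ gives $\E\big[M^{-1}\sum_{n\le M}\pi_n(b^0)\big]\le CM^{-c}$. This is summable over $M=2^j$. So the averages tend to zero almost surely along powers of two, and hence along all $M$. Countably many boxes cover all priors.
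\end{proof}

\section{Proofs in Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textbf{Step 1: rescaling.}
Put $t=n^{-1/2}$, $W=t\sum_iw_iz_i$ and $\nu=t^2\sum_iw_i$. Introduce coordinates $\zeta=(x,a,s_1,s_2)$ by
\[
\mu=(x,\ e^x+ta),\qquad\sigma=ts .
\]
For $\theta=\mu+\sigma\odot\xi$, let
\[
Y=\frac{\theta_2-e^{\theta_1}}{t}=a+s_2\xi_2-e^x\,\frac{e^{ts_1\xi_1}-1}{t}.
\]
Up to a constant, the energy of the model (\ref{eq:model}) is
\[
\mathcal F=\E\Big[\frac\nu2Y^2-Y\,W\cdot v(x+ts_1\xi_1)\Big]-\log(s_1s_2)-b\cdot\psi(\lambda).
\]
This extends smoothly through $t=0$. At $(\nu,t,b)=(1,0,b_*)$ it equals, up to a constant,
\[
\tfrac12\big(a^2+e^{2x}s_1^2+s_2^2\big)-a\,W\cdot v(x)-\log(s_1s_2)+\tfrac12(x-1)^2+\tfrac12(e^x-1)^2 .
\]
The minimum over $(a,s)$ is at $a=W\cdot v(x)$ and $s=(e^{-x},1)$. Up to a constant, its value is
\[
\Phi_W(x)=\tfrac12x^2+\tfrac12(e^x-1)^2-\tfrac12\big(W\cdot v(x)\big)^2 .
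\]
At $W=0$, the unique minimizer is therefore $\zeta_*=(0,0,1,1)$. It is non-degenerate, since the Hessian in $(a,s)$ is positive definite and $\Phi_0''(0)=2$.

Let $y=(\mu_1,\mu_2,s_1,s_2)$ and $r\in\R^4$. By the implicit function theorem, there is a neighborhood $\mathcal U$ of $(0,1,0,b_*,0)$ with the following property. For $(W,\nu,t,b,r)\in\mathcal U$, the function $\mathcal F-r\cdot y$ has a unique critical point $Z(W,\nu,t,b,r)$ in a fixed neighborhood of $\zeta_*$. It is non-degenerate and depends smoothly on the parameters. Let $X$ be its first coordinate.

After shrinking $\mathcal U$, the point $Z$ is the unique global minimizer on $\Lambda$ when $r=0$ and $t>0$. To see this, note that the integrand in $\mathcal F$ is at least $Y^2/4-1$, the prior term is bounded on $\Lambda$, and
\[
\E Y^2\ge(\E Y)^2+s_2^2+e^{-8}s_1^2 .
\]
So all minimizers have $s$ in a fixed compact subset of $(0,\infty)^2$. They also have bounded $\E Y$, and hence bounded $a$. As the parameters approach the center of $\mathcal U$, the minimizers must approach $\zeta_*$.

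\textbf{Step 2: a base point.}
Let $z_*=(1,1)$ and $f(u)=X(uz_*,1,0,b_*,0)$. This function is analytic near $0$ and satisfies
\[
f+e^f(e^f-1)=u^2\cos2f,\qquad f(u)=u^2/2+O(u^4).
\]
It is not a polynomial. Otherwise the identity would hold on all of $\R$, with a left side that is eventually non-zero and a right side that has arbitrarily large zeros. So the zeros of $f^{(p+1)}$ are isolated. Put $D_p=(e^f)^{(p+1)}-e^ff^{(p+1)}$. Then
\[
e^{-f}D_1=f'^2,\qquad e^{-f}D_2=3f'f''+f'^3,\qquad e^{-f}D_3=3f''^2+4f'f'''+6f'^2f''+f'^4,
\]
and all three are positive for small $u>0$.

Fix a small $u_0>0$ at which $f'$, $f^{(p+1)}$, $D_1$, $D_2$ and $D_3$ are all non-zero. Put
\[
W_0=u_0z_*,\qquad x_0=f(u_0),\qquad c_p=\frac{(-1)^pD_p(u_0)}{(p+1)!},\qquad\mathbf n=(-e^{x_0},1,0,0).
\]
Since $c_1\to0$ as $u_0\to0$, we may assume that $(W_0,1,0,b_*,\varrho\mathbf n)\in\mathcal U$ for $|\varrho|\le2|c_1|$. Constants below may depend on $u_0$ and $p$, but not on $\alpha$, which is chosen last.

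For the full sample, $W\sim\mathcal N(0,I_2)$. So with probability bounded below, $\|W-W_0\|\le\alpha$ and a constant fraction of the points lie within $\alpha$ of $z_*$. While $1\le m\le\alpha\sqrt n$ of these points are deleted, $(W,\nu,t,b)$ stays within $O(\alpha)$ of $(W_0,1,0,b_*)$. The minimizers are interior and have $\sigma_1\le2t$. By (\ref{eq:kl}), an error $e$ in $\mu_1$ gives
\begin{equation}\label{eq:kllow}
\KL\ge ne^2/8 .
\end{equation}
The coordinates $y$ are a linear rescaling of $\lambda$, so Definition \ref{def:update} gives the same update in either system.

\textbf{Step 3: one batch.}
The first coordinate of the curve in Definition \ref{def:update} is
\[
X\Big(W+\tau t\sum_{z\in S'}z,\ 1+\tau mt^2,\ t,\ b,\ 0\Big).
\]
On $[-1,0]$, its derivative of order $p+1$ is $(mt)^{p+1}(f^{(p+1)}(u_0)+O(\alpha))$. The Lagrange remainder and (\ref{eq:kllow}) give the first claim.

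\textbf{Step 4: the gradient left by sequential updates.}
Let $1\le p\le3$. Let $(W^j,\nu^j)$ describe the data after $j$ deletions. Let $r^j=\nabla_y\mathcal F$ at the $j$th processed parameter, so that $r^0=0$. By the chain rule, the components of this gradient are
\begin{equation}\label{eq:resid}
r_2=t^{-1}\partial_a\mathcal F,\qquad r_1=\partial_x\mathcal F-e^xr_2,\qquad(r_3,r_4)=\partial_s\mathcal F .
\end{equation}
Suppose that the $j$th parameter equals $Z(W^j,\nu^j,t,b,r^j)$. The curve used to delete the next point $z$ is then
\[
Z(W^j+\tau tz,\ \nu^j+\tau t^2,\ t,\ b,\ r^j).
\]
Write $\Delta$ for the output of the update minus the endpoint of this curve. We have $\Delta y=O(t^{p+1})$. If $r^j=O(\alpha)$, the Lagrange remainder gives more precisely
\[
\Delta\mu=\frac{(-1)^pt^{p+1}}{(p+1)!}\Big[\big(f^{(p+1)}(u_0),\ (e^f)^{(p+1)}(u_0)\big)+O(\alpha)\Big].
\]
Since $ta=\mu_2-e^{\mu_1}$, it follows that $\Delta a=t^p(c_p+O(\alpha))$, while $\Delta x$ and $\Delta s$ are $O(t^{p+1})$.

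Now $\partial_a^2\mathcal F=\nu+\kappa_2t^2=1+O(\alpha)$. So $\partial_a\mathcal F$ changes by $t^p(c_p+O(\alpha))$, and $\partial_x\mathcal F$ and $\partial_s\mathcal F$ change by $O(t^p)$. By (\ref{eq:resid}) and $t\le\alpha$,
\begin{equation}\label{eq:rstep}
r^{j+1}-r^j=t^{p-1}\big(c_p\mathbf n+O(\alpha)\big).
\end{equation}
For $p=1$, this gives $r^1=c_1\mathbf n+O(\alpha)$. For $p\in\{2,3\}$ we have $mt^{p-1}\le\alpha$. Induction with the bound $\|r^j\|\le2|c_p|\|\mathbf n\|\,jt^{p-1}$ then gives $r^j=jt^{p-1}(c_p\mathbf n+O(\alpha))$ for $j\le m$. In both cases, the new parameters lie in $\mathcal U$, and the output is within $O(t^p)$ of the endpoint in the coordinates $\zeta$. By local uniqueness, the output is again the corresponding value of $Z$, as supposed.

\textbf{Step 5: its effect on the next deletion.}
Let $e_j=X(W^j,\nu^j,t,b,r^j)-X(W^j,\nu^j,t,b,0)$ be the error in $\mu_1$. Let $\dot X(\tau,r)$ be the derivative of $X$ in $(W,\nu)$ along $(z,t)$, evaluated at $(W^j+\tau tz,\nu^j+\tau t^2,t,b,r)$. The error after the next update satisfies
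\begin{equation}\label{eq:estep}
e_{j+1}-e_j=-t\int_{-1}^0\big(\dot X(\tau,r^j)-\dot X(\tau,0)\big)\,d\tau+O(t^{p+1}).
\end{equation}
At $(\nu,t,b)=(1,0,b_*)$ and $r=\varrho\mathbf n$, the point $X$ is a critical point of
\[
\Phi_W(x)-\varrho\,(e^x-e^{x_0}x).
\]
The added term has zero derivative at $x_0$, so $X=x_0$ when $W=W_0$. Put $H=\Phi_{W_0}''(x_0)>0$. Implicit differentiation shows that the derivative of $X$ in $W$ along $z_*$, at $W_0$, is
\begin{equation}\label{eq:slope}
f'(u_0)\,\frac{H}{H-\varrho e^{x_0}} .
\end{equation}

For $p=1$, we have $e_1=O(t^2)$. By (\ref{eq:estep}) and (\ref{eq:slope}),
\[
e_2=-t\Big(\frac{f'(u_0)\,c_1e^{x_0}}{H-c_1e^{x_0}}+O(\alpha)\Big).
\]
For small $\alpha$, this gives $|e_2|\ge c't$ with $c'>0$. With (\ref{eq:kllow}), this proves the second claim.

For $p\in\{2,3\}$, the derivative of (\ref{eq:slope}) at $\varrho=0$ is $f'(u_0)e^{x_0}/H\ne0$. Insert the estimate for $r^j$ into (\ref{eq:estep}) and sum over $j$:
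\[
e_m=-\binom m2t^p\Big(\frac{c_pf'(u_0)e^{x_0}}{H}+O(\alpha)\Big)+O(mt^{p+1}).
\]
For $m\ge2$ and small $\alpha$, this gives $|e_m|\ge c'm^2t^p$. With (\ref{eq:kllow}), this proves the third claim.
\end{proof}

\end{document}
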